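# Which Opponents Teach a Reinforcement Learner?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player who follows the Erev–Roth rule in a two-person constant-sum game learns to play optimally and earns the value if and only if his opponent has no regret in the long run. If the equilibrium is unique and fully mixed and her regret is at most $n^\rho$, $1/2<\rho<1$, his mixed strategy converges at rate $n^{-(1-\rho)/2}$. Suitably measured, his error is asymptotically at most $3\rho/(3\rho-1)$ times the bound on her regret, and this constant is attained in every such game. The effect of actions unused in equilibrium is also determined. Fictitious play is shown to have regret $O(\sqrt{n\ln n})$ against the rule in every two-person game. It therefore teaches optimal play in every constant-sum game, and in the fully mixed case the exact exponent of convergence is $1/4$.

JEL Classification Numbers: C72, C73, D83

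Keywords: reinforcement learning, regret, fictitious play

## 1. Introduction

This paper asks what an opponent must do if a reinforcement learner is to learn the right mixed strategy from her. The learner follows the rule of Roth and Erev (1995) and Erev and Roth (1998), choosing each action with probability proportional to the total payoff it has brought him. He need not know that he has an opponent, so there is little reason to suppose that she uses the same rule.

The question is prompted by Beggs (2002), published as Beggs (2005). He shows that against any opponent the lim sup of the learner's average payoff is at least his minmax payoff, but that the lim inf can be forced lower. He also gives a summability condition under which payoffs converge. His theorems on convergence to mixed strategies require both players to use the rule and the game to be $2\times2$, and in his simulations this convergence is extremely slow. Yet he reports that in simulations against fictitious play or myopic best response the learner finds the equilibrium quickly. Which opponents have this effect, and how quick is it?

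In constant-sum games of any size the answer turns on one statistic, the opponent's regret. The learner's current mixed strategy approaches the optimal set, and his average payoff the value, exactly when her average regret vanishes. Her own mixed strategy need not converge.

When the equilibrium is unique, her regret also determines the speed. Apart from a term due to actions unused in equilibrium, the learner's error is at most of the order of the square root of her average regret. The best constant in this bound is found, and it is the same in every game.

Fictitious play can have regret of order $n$ against a suitable opponent, so it needs a separate argument. It is shown that against a reinforcement learner its regret is $O(\sqrt{n\ln n})$, whether or not the game is constant-sum. This proves the convergence seen in the simulations and extends it to all constant-sum games.

Other analytical work on the rule, such as Laslier, Topol and Walliser (2001) and Hopkins and Posch (2005), concerns a single decision-maker or players who all use it. Players with different rules are studied by Zhu, Tembine and Başar (2011) and Arslantas et al. (2023), who take both rules from specified families. Here the opponent is arbitrary.

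If both players have no regret, their empirical frequencies approach equilibrium (Freund and Schapire (1999)). Current strategies are another matter, and Muthukumar, Phade and Sahai (2020) show that they cannot converge for a broad class of rules with optimal regret. The Erev–Roth rule is not a no-regret rule, so neither result applies to it. Fiegel et al. (2025) find the exponent $1/4$ to be optimal when both players see only their own payoffs and use algorithms designed for the purpose. That result neither implies nor follows from those below.

Closest in spirit is Dinh et al. (2020). They construct a particular strategy with which an opponent who knows the game, and observes expected payoffs, can lead multiplicative weights and related algorithms to a minmax strategy. Here the learner sees only realised payoffs and all the opponents who teach him are characterised. The sources of the techniques are given where they are used.

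Section 2 sets out the model. Section 3 gives the characterisation, Section 4 treats fictitious play and Section 5 finds the rates. Section 6 discusses extensions and limitations. Proofs are in the Appendix.

## 2. The Model

Player 1 (he) has $m$ actions and player 2 (she) has $l$. Their payoff matrices are $\mathcal A=(\alpha_{ij})$ and $\mathcal B=(\beta_{ij})$, with every $\alpha_{ij}>0$. His mixed strategies are row vectors and hers are column vectors. At stage $n$ they simultaneously choose $i_n$ and $j_n$.

Player 1 follows the Erev–Roth (ER) rule throughout. He starts with reinforcements $A_i(0)>0$, and

$$A_i(n)=A_i(n-1)+\alpha_{ij_n}1\{i_n=i\},\qquad A(n)=\sum_iA_i(n).$$

At stage $n+1$ he plays $i$ with probability $p_i(n)=A_i(n)/A(n)$.

Player 2 may use any strategy of the repeated game. Let $\mathcal F_n$ be generated by play up to stage $n$, by $j_{n+1}$, and by the lotteries she has used in making these choices. Given $\mathcal F_n$, the action $i_{n+1}$ has distribution $p(n)$.

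The vector $N(n)$ counts how often player 1 has used each action. The players' empirical frequencies are $\bar p(n)=N(n)/n$ and $\bar q(n)$, and his average payoff is $a(n)=\frac1n\sum_{k\le n}\alpha_{i_kj_k}$. Her *regret* is

$$R(n)=\max_j\,(N(n)\mathcal B)_j-\sum_{k\le n}\beta_{i_kj_k}.$$

She has *no regret* on a path of play if $\limsup R(n)/n\le0$. This is a property of the path, and nothing is required of her against other players.

The following lemma shows that the learner's sampling errors have a finite total effect, even on actions he rarely plays.

**Lemma 1** *With probability 1, for each $i$,*

$$\xi_i(n)=\ln p_i(n)-\sum_{k=1}^n\frac{\alpha_{ij_k}-\alpha_{i_kj_k}}{A(k-1)}$$

*converges to a finite limit.*

## 3. Learning against General Opponents

In this section the game is constant-sum. Its value to player 1 is $v$ and his set of optimal strategies is $P^*$.

**Theorem 1** *Whatever the strategy of player 2, the following hold with probability 1.*

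*(a) Player 2 has no regret if and only if $\operatorname{dist}(p(n),P^*)\to0$ and $a(n)\to v$.*

*(b) For each $\epsilon>0$ there is $\eta>0$, depending only on $\epsilon$ and the game, such that if $\limsup R(n)/n\le\eta$ then $\operatorname{dist}(p(n),P^*)$ and $|a(n)-v|$ are eventually less than $\epsilon$.*

*(c) If $\sum_nR(n)^+/n^2<\infty$, then $p(n)$ converges to a point of $P^*$.*

To see the idea, let $Y(n)=n(v-a(n))$ be her gain over the value. Let $h(p)=v-\min_j(p\mathcal A)_j$, which is non-negative and vanishes exactly on $P^*$. Then

$$Y(n)+R(n)=n\,h(\bar p(n)).\tag{1}$$

Write $K(\sigma,p)=\sum_i\sigma_i\ln(\sigma_i/p_i)$ for relative entropy. For $\sigma\in P^*$ consider

$$D_\sigma(n)=K(\sigma,p(n))+\frac{Y(n)}{A(n)},\tag{2}$$

a variant of the Lyapounov function in Section 4 of Beggs (2002). Apart from noise, it falls whenever $Y$ is positive. By (1), an opponent with no regret must make $Y$ positive as long as $\bar p$ is away from $P^*$. This drives the empirical frequency to $P^*$. The current strategy follows because it too moves by only $O(1/n)$ at each stage, so any oscillations would be too slow to average out. The learner's inertia, which makes him exploitable, is what makes him converge.

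**Examples**

1. *Consistent procedures.* The regret-matching procedures of Hart and Mas-Colell (2000) that are consistent against all opponents teach the learner, as does any other procedure with that property. Smoothed fictitious play has small regret when the smoothing is slight (Fudenberg and Levine (1998), Ch. 4), so (b) applies to it.

2. *Myopic best response.* If $j_{n+1}$ is a best response to $p(n)$, her regret relative to any fixed action is bounded above by a martingale with bounded increments. So (a) and (c) apply.

3. *Minmax play.* Suppose she tosses a fair coin at every stage of Matching Pennies. The reinforcements then form a randomly reinforced urn with equal means, whose limiting composition has no atoms (Aletti, May and Secchi (2009)). With probability 1 he does not learn the optimal strategy.

4. *Exploitation.* Any opponent who forces $\liminf a(n)<v$, as in the counterexample of Beggs (2002), must have regret of order $n$ infinitely often.

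## 4. Learning against Fictitious Play

In this section $\mathcal B$ is arbitrary. Fix a function $b$ which assigns to each vector of counts $N$ an action maximising $(N\mathcal B)_j$. Player 2 *follows fictitious play* at stage $n+1$ if $j_{n+1}=b(N(n))$. Ties may also be broken by independent lotteries, since one can condition on their outcomes. Let $B=\max\beta_{ij}-\min\beta_{ij}$.

**Theorem 2** *In any two-person game, and whatever the strategy of player 2, the following holds with probability 1 for all large $n$. If $0\le s<n$ and she follows fictitious play at stages $s+1,\dots,n$, then*

$$0\le R(n)-R(s)\le B\left(1+\sqrt{2(ml+3)\,n\ln n}\right).$$

The regret of fictitious play is at most what she would gain by seeing each action of player 1 one stage early. This is the 'be the leader' inequality (see Kalai and Vempala (2005)). The proof writes that gain as the sum of two terms, in the manner of the forward–backward decomposition of Lyons and Zheng (1988). One is a martingale, and the other is a martingale for an auxiliary process run backwards in time.

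The two processes can be compared because playing an action never lowers its probability, and because $p(n)$ depends only on how often each pair of actions has occurred. No other property of the ER rule is used.

Taking $s=0$ and applying Theorem 1 gives:

**Corollary 1** *In any constant-sum game, if player 2 always follows fictitious play then with probability 1 $p(n)$ converges to an optimal strategy and $a(n)\to v$.*

## 5. Rates of Convergence

In this section the game is constant-sum with a unique equilibrium $(p^*,q^*)$, as is generically the case. Let $I$ and $J$ be the supports of $p^*$ and $q^*$. By Karlin (1959), Ch. 3, $|I|=|J|$ and

$$(\mathcal Aq^*)_i<v\ \text{ for } i\notin I,\qquad (p^*\mathcal A)_j>v\ \text{ for } j\notin J.\tag{3}$$

### 5.1 Upper Bounds

Actions outside $I$ disappear at a rate that is the same for all opponents with no regret. For $i\notin I$ put $\gamma_i=1-(\mathcal Aq^*)_i/v$. Let $\gamma$ be the least of these numbers, with $\gamma=\infty$ if $p^*$ is fully mixed.

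**Lemma 2** *With probability 1, if player 2 has no regret then $\bar q(n)\to q^*$, and $p_i(n)=n^{-\gamma_i+o(1)}$ for each $i\notin I$.*

This settles the case of a pure equilibrium. To measure errors within the support, define

$$X(n)=\frac{nv}{2}\sum_{i\in I}\frac{(p_i(n)-p_i^*)^2}{p_i^*},\qquad H(n)=N(n)\mathcal Aq^*-\min_j\,(N(n)\mathcal A)_j.$$

Both are non-negative. $X$ measures the error in his current strategy. $H$ measures the error in his past play, by how much more her best fixed action would have earned against it than $q^*$. Her actual gain over playing $q^*$ is

$$G(n)=N(n)\mathcal Aq^*-na(n)=H(n)-R(n).$$

If $p^*$ is fully mixed, $G(n)=n(v-a(n))$.

Her regret will be compared with a positive sequence $r(n)$.

**Condition R** *$r(n)$ is regularly varying with index $\rho>1-2\gamma$, $r(n)/n\to0$, and $r(n)/\sqrt{n\ln\ln n}\to\infty$.*

The condition implies $1/2\le\rho\le1$. The main cases are $n^\rho$ and multiples of $\sqrt{n\ln n}$.

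**Theorem 3** *Let $r$ satisfy Condition R. Whatever the strategy of player 2, with probability 1, if $\limsup R(n)/r(n)\le1$ then*

$$\limsup_{n\to\infty}\frac{X(n)+H(n)}{r(n)}\le\frac{3\rho}{3\rho-1},\qquad\limsup_{n\to\infty}\frac{G(n)}{r(n)}\le\frac1{3\rho-1}.$$

Applying this to $n^{\rho'}$, with $\rho'$ slightly above $\max\{\rho,1-2\gamma\}$, and using Lemma 2 gives:

**Corollary 2** *Let $1/2\le\rho<1$. With probability 1, if $R(n)\le n^{\rho+o(1)}$ then*

$$|p(n)-p^*|\le n^{-\min\{(1-\rho)/2,\ \gamma\}+o(1)}.$$

The following heuristic explains the constants. Suppose the equilibrium is fully mixed. Think of $N(n)-np^*$ as the position of a particle, whose mean velocity is then $p(n)-p^*$. Then $X$ is its kinetic energy and $H$ its potential energy. Apart from noise,

$$X(n)+H(n)\approx R(n)+\sum_{k<n}\frac{X(k)}k.$$

Now $X$ is quadratic in the velocity, while $H$ is homogeneous of degree one in the position. Fictitious play applies the force corresponding to $H$, so by the virial theorem of mechanics $2X=H$ on average. No other action pulls the particle more strongly towards the origin, so against any opponent at most a third of the energy is kinetic on average. If $X+H\approx\kappa n^\rho$, this gives $\kappa\le1+\kappa/(3\rho)$.

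Mechanical analogies for zero-sum games are familiar (Hofbauer (1996)), and Wang, Abernethy and Levy (2024) derive momentum methods of optimisation from pairs of learning rules. The proof adds to the energy a term in position times velocity, a standard device in the study of those methods. The same factor of three appears there (Apidopoulos, Aujol and Dossal (2018), Attouch, Chbani and Riahi (2019)).

### 5.2 Lower Bounds

The first constant in Theorem 3 cannot be improved in any game whose equilibrium is mixed.

**Theorem 4** *Suppose $|I|\ge2$ and $\max\{1/2,1-2\gamma\}<\rho<1$. Player 2 has a strategy under which, with probability 1,*

$$\frac{R(n)}{n^\rho}\to1,\qquad\frac{X(n)+H(n)}{n^\rho}\to\frac{3\rho}{3\rho-1},\qquad\limsup_{n\to\infty}\frac{X(n)}{n^\rho}\ge\frac{\rho}{3\rho-1}.$$

*If $|I|=2$, then also $\limsup X(n)/n^\rho=3\rho/(3\rho-1)$ and $\limsup G(n)/n^\rho=1/(3\rho-1)$.*

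The strategy is essentially fictitious play, with occasional deliberate mistakes which use up her allowance of regret. Without the mistakes, the learner's own randomisation takes their place.

**Theorem 5** *Suppose $|I|\ge2$ and player 2 always follows fictitious play. The following hold with probability 1.*

*(a) If $\gamma>1/4$, then*

$$|p(n)-p^*|=O\left(\Big(\frac{\ln n}{n}\Big)^{1/4}\right)\quad\text{and}\quad\limsup_{n\to\infty}\Big(\frac n{\ln\ln n}\Big)^{1/4}|p(n)-p^*|>0.$$

*(b) If $\gamma\le1/4$, then $|p(n)-p^*|=n^{-\gamma+o(1)}$.*

*(c) If $p^*$ is fully mixed, then $|a(n)-v|=O(\sqrt{\ln n/n})$.*

Together with Lemma 2, Theorems 4 and 5 show that the exponent in Corollary 2 is the best possible for every $\rho$ and every game with $|I|\ge2$.

## 6. Discussion

**(a) Equivalent Games**

Suppose $\alpha_{ij}=\mu_{ij}+d_j$ and $\beta_{ij}=d'_i-\lambda\mu_{ij}$ with $\lambda>0$, so that the game is strategically equivalent to the zero-sum game $(\mu_{ij})$. Every $2\times2$ game whose only equilibrium is fully mixed has this form. As Beggs (2002) points out, the terms $d_j$ change the behaviour of the ER rule.

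Theorem 1 nevertheless holds, with $a(n)$, $v$ and $P^*$ computed from $(\mu_{ij})$. The $d_j$ cancel from the numerators in Lemma 1, and her regret is $\lambda$ times her regret in the zero-sum game. The proof uses nothing about $A(n)$ except that its increments lie between two positive constants. Since Theorem 2 holds in all games, Corollary 1 extends in the same way.

**(b) The Level of Payoffs**

Adding a constant to the learner's payoffs makes them more alike in proportionate terms. This lowers a finite $\gamma$, and can make the elimination of inferior actions as slow as any power of $n$. It has no effect on the exponent when $p^*$ is fully mixed. Against fictitious play, therefore, it can be asymptotically quicker to learn the correct mixture than to learn to avoid a dominated action.

**(c) Limitations**

The rates in Section 5 assume a unique equilibrium, and say nothing about how long it takes for the asymptotic behaviour to set in. Theorem 5(a) determines the power of $n$ but not the logarithmic factor. Theorem 2 does not cover tie-breaking rules that depend on the history in an arbitrary way.

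## 7. Conclusion

In a constant-sum game a reinforcement learner is taught to play optimally by any opponent who takes as much advantage of him as the best fixed action would. Her regret decides whether he learns and bounds how fast, with a constant that does not depend on the game. Since the bound on the regret of fictitious play holds in all two-person games, it may be of use in studying this pair of rules elsewhere.

## References

Aletti, G., May, C. and P. Secchi (2009) 'A Central Limit Theorem, and Related Results, for a Two-Color Randomly Reinforced Urn', *Advances in Applied Probability*, **41**, 829–844

Apidopoulos, V., Aujol, J.-F. and C. Dossal (2018) 'The Differential Inclusion Modeling FISTA Algorithm and Optimality of Convergence Rate in the Case $b\le3$', *SIAM Journal on Optimization*, **28**, 551–574

Arslantas, Y., Yuceel, E., Yalin, Y. and M. Sayin (2023) 'Convergence of Heterogeneous Learning Dynamics in Zero-sum Stochastic Games', arXiv:2311.00778

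Attouch, H., Chbani, Z. and H. Riahi (2019) 'Rate of Convergence of the Nesterov Accelerated Gradient Method in the Subcritical Case $\alpha\le3$', *ESAIM: Control, Optimisation and Calculus of Variations*, **25**, article 2

Beggs, A. W. (2002) 'On the Convergence of Reinforcement Learning', Discussion Paper 96, Department of Economics, University of Oxford

Beggs, A. W. (2005) 'On the Convergence of Reinforcement Learning', *Journal of Economic Theory*, **122**, 1–36

Cesa-Bianchi, N. and G. Lugosi (2006) *Prediction, Learning, and Games*, Cambridge University Press, Cambridge

Dinh, L. C., Tran-Thanh, L., Nguyen, T.-D. and A. Zemkoho (2020) 'Last Round Convergence and No-Instant Regret in Repeated Games with Asymmetric Information', arXiv:2003.11727

Erev, I. and A. Roth (1998) 'Predicting How People Play Games: Reinforcement Learning in Experimental Games with Unique, Mixed Strategy Equilibria', *American Economic Review*, **88**, 848–881

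Fiegel, C., Ménard, P., Kozuno, T., Valko, M. and V. Perchet (2025) 'The Harder Path: Last Iterate Convergence for Uncoupled Learning in Zero-Sum Games with Bandit Feedback', *International Conference on Machine Learning*; arXiv:2604.16087

Freedman, D. (1975) 'On Tail Probabilities for Martingales', *Annals of Probability*, **3**, 100–118

Freund, Y. and R. Schapire (1999) 'Adaptive Game Playing Using Multiplicative Weights', *Games and Economic Behavior*, **29**, 79–103

Fudenberg, D. and D. Levine (1998) *The Theory of Learning in Games*, MIT Press, Cambridge, MA

Hart, S. and A. Mas-Colell (2000) 'A Simple Adaptive Procedure Leading to Correlated Equilibrium', *Econometrica*, **68**, 1127–1150

Hopkins, E. and M. Posch (2005) 'Attainability of Boundary Points under Reinforcement Learning', *Games and Economic Behavior*, **53**, 110–125

Kalai, A. and S. Vempala (2005) 'Efficient Algorithms for Online Decision Problems', *Journal of Computer and System Sciences*, **71**, 291–307

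Karlin, S. (1959) *Mathematical Methods and Theory in Games, Programming and Economics*, Volume I, Addison-Wesley, Reading, MA

Laslier, J.-F., Topol, R. and B. Walliser (2001) 'A Behavioral Learning Process in Games', *Games and Economic Behavior*, **37**, 340–366

Lyons, T. and W. Zheng (1988) 'A Crossing Estimate for the Canonical Process on a Dirichlet Space and a Tightness Result', *Astérisque*, **157–158**, 249–271

Muthukumar, V., Phade, S. and A. Sahai (2020) 'On the Impossibility of Convergence of Mixed Strategies with Optimal No-Regret Learning', arXiv:2012.02125

Roth, A. and I. Erev (1995) 'Learning in Extensive-Form Games: Experimental Data and Simple Dynamic Models in the Intermediate Term', *Games and Economic Behavior*, **8**, 164–212

Stout, W. (1970) 'A Martingale Analogue of Kolmogorov's Law of the Iterated Logarithm', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **15**, 279–290

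Wang, J.-K., Abernethy, J. and K. Levy (2024) 'No-Regret Dynamics in the Fenchel Game: A Unified Framework for Algorithmic Convex Optimization', *Mathematical Programming*, **205**, 203–268

Zhu, Q., Tembine, H. and T. Başar (2011) 'Heterogeneous Learning in Zero-Sum Stochastic Games with Incomplete Information', arXiv:1103.2491

## Appendix

The letters $c$ and $C$ denote positive constants which may change from line to line. Statements involving $O$ and $o$ are made path by path. Put $L(n)=\sqrt{n\ln\ln n}$. Two standard results are used.

**Result H** (Hoeffding–Azuma; see Cesa-Bianchi and Lugosi (2006), Appendix A) *Let $M$ be a sum of at most $n$ martingale differences, each of which, given the past, lies in an interval of length $B>0$. Then $P(M\ge\lambda)\le\exp(-2\lambda^2/(nB^2))$ for $\lambda>0$.*

**Result S** (Stout (1970), Freedman (1975)) *Let $M(n)$ be a martingale with increments bounded by a constant, and let $V(n)$ be the sum of their conditional variances. Almost surely, $M(n)$ converges if $V(\infty)<\infty$, and $\limsup M(n)/\sqrt{2V(n)\ln\ln V(n)}=1$ otherwise.*

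In particular such a martingale is $O(L(n))$, and is $o(L(n))$ on the event that the conditional variances tend to zero.

### Proof of Lemma 1

Let $z_k=1\{i_k=i\}\alpha_{ij_k}/A_i(k-1)$, so that $\ln A_i(n)=\ln A_i(0)+\sum_{k\le n}\ln(1+z_k)$. As in the proof of Theorem 7 of Beggs (2002), the $t$-th non-zero $z_k$ is at most $C/t$. Hence $\sum z_k^2$ is bounded by a constant.

It follows that $\ln A_i(n)-\sum_{k\le n}z_k$ converges. Also $E(z_k|\mathcal F_{k-1})=\alpha_{ij_k}/A(k-1)$, and the martingale $\sum_{k\le n}\big(z_k-\alpha_{ij_k}/A(k-1)\big)$ is bounded in $L^2$, so converges almost surely. Finally $\ln A(n)-\sum_{k\le n}\alpha_{i_kj_k}/A(k-1)$ converges, since its increments are $O(1/n^2)$. Combining these three facts proves the lemma. ∎

### Proof of Theorem 1

Call a path *regular* if the conclusion of Lemma 1 holds and $N(n)-\sum_{k<n}p(k)=o(n)$. Almost every path is regular, and the rest of the argument is deterministic.

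Put $w_k=1/A(k-1)-1/A(k)$. For large $k$,

$$ck\le A(k)\le Ck,\qquad c/k^2\le w_k\le C/k^2,\tag{A1}$$

with constants depending only on the game. Let $\omega(s)=\max_i\sup_{n,n'\ge s}|\xi_i(n)-\xi_i(n')|$, which decreases to zero.

If $\sigma\in P^*$ then $(\sigma\mathcal A)_j\ge v$ for all $j$. So Lemma 1 gives, for $s\le n$,

$$K(\sigma,p(n))-K(\sigma,p(s))\le-\sum_{k=s+1}^n\frac{Y(k)-Y(k-1)}{A(k-1)}+\omega(s).$$

Summing by parts,

$$D_\sigma(n)\le D_\sigma(s)-\sum_{k=s+1}^nw_kY(k)+\omega(s).\tag{A2}$$

The same inequality holds for $D(n)=\min_{\sigma\in P^*}D_\sigma(n)$, which is finite and bounded below.

*Claim.* Fix $\epsilon>0$. For all sufficiently large integers $\nu$ the following is true. On every regular path with $\limsup R(n)/n<\nu^{-2}$, whatever the initial reinforcements, for all large $s$,

$$D(s)\ge\epsilon\quad\Longrightarrow\quad D(2^\nu s)\le D(s)-1/\nu.$$

Suppose not. Then for infinitely many $\nu$ there is such a path on which the implication fails for arbitrarily large $s$. Choose one such $s=s_\nu\ge\nu$, so large that $\omega(s)\le1/\nu$ and, for all $k\ge s$, (A1) holds and

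$$R(k)\le k/\nu^2,\qquad\Big|N(k)-\sum_{k'<k}p(k')\Big|\le k/\nu.$$

By (A2), $\sum_{s<k\le2^\nu s}w_kY(k)\le2/\nu$. By (1), $Y(k)\ge-k/\nu^2$, so the negative terms of this sum total at most $C/\nu$ in absolute value. Hence

$$\sum_{s<k\le2^\nu s}|Y(k)|/k^2\le C/\nu.$$

Since $Y$ has bounded increments, it follows that $Y(k)/k\to0$ as $\nu\to\infty$, uniformly for $s\le k\le2^\nu s$. By (1), the same is true of $h(\bar p(k))$. By (A2),

$$K(\sigma,p(n))\le K(\sigma,p(k))+o(1)\tag{A3}$$

uniformly for $\sigma\in P^*$ and $s\le k\le n\le2^\nu s$.

Both $p(k)$ and $\bar p(k)$ have increments at most $C/k$. By the Arzelà–Ascoli theorem, along a subsequence of $\nu$ the functions $p(\lfloor s_\nu e^t\rfloor)$ and $\bar p(\lfloor s_\nu e^t\rfloor)$ converge, locally uniformly in $t\ge0$, to Lipschitz functions $y(t)$ and $\bar y(t)$. They satisfy

$$\dot{\bar y}=y-\bar y,\qquad\bar y(t)\in P^*.$$

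By Lemma 1, $|\ln p_i(\lfloor s_\nu e^t\rfloor)-\ln p_i(s_\nu)|\le Ct+o(1)$. So the support of $y(t)$ does not depend on $t$. Let $P_0$ consist of the members of $P^*$ which vanish outside this support. The coordinates of $\bar y$ outside it decay exponentially, so all limit points of $\bar y(t)$ as $t\to\infty$ lie in $P_0$. By (A3), $K(\sigma,y(t))$ is finite and non-increasing for each $\sigma\in P_0$.

If $\phi$ is an affine function vanishing on $P_0$, then $\phi(\bar y(t))\to0$. Its derivative $\phi(y)-\phi(\bar y)$ is Lipschitz, so also tends to zero. Thus every limit point of $y(t)$ lies in the affine hull of $P_0$.

Let $y'$ and $y''$ be two such limit points, and let $I_0$ be the union of the supports of the members of $P_0$. Both points vanish outside $I_0$. They are positive on $I_0$, because each $K(\sigma,y(t))$ is bounded. Since each $K(\sigma,y(t))$ converges,

$$\sum_{i\in I_0}\sigma_i\ln(y_i'/y_i'')=0$$

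for all $\sigma\in P_0$, and hence for all $\sigma$ in its affine hull. Taking $\sigma=y'$ gives $y'=y''$.

So $y(t)$ converges. Then $\bar y(t)$ has the same limit, which is therefore some $\sigma\in P_0$. Fix $t$ with $K(\sigma,y(t))<\epsilon/2$. By (A3), $D(2^\nu s_\nu)\le\epsilon/2+o(1)$ along the subsequence. But $D(2^\nu s_\nu)>\epsilon-1/\nu$ by the choice of $s_\nu$. This contradiction proves the claim.

*Part (b).* Take $\nu$ and a path as in the claim. By (1) and (A2), for large $s$, $D(n)\le D(s)+C/\nu$ whenever $s\le n\le2^\nu s$. So along the sequence $s,2^\nu s,2^{2\nu}s,\dots$, the value of $D$ falls below $\epsilon$ and never afterwards exceeds $\epsilon+C/\nu$. Hence $\limsup D(n)\le\epsilon+2C/\nu$.

Now $\min_\sigma K(\sigma,p(n))\ge0$, and $Y(n)/A(n)\ge-C/\nu^2$ eventually. So both terms of $D(n)$ are eventually at most $\epsilon+C/\nu$ in absolute value. By Pinsker's inequality $K(\sigma,p)\ge c|\sigma-p|^2$. As $\epsilon$ can be taken small and $\nu$ large, (b) follows.

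*Part (a).* One direction follows from (b). Conversely, if $p(n)$ approaches the convex set $P^*$ then so does $\bar p(n)$. If also $a(n)\to v$, then (1) gives $R(n)/n\to0$.

*Part (c).* Since $R$ has bounded increments, the hypothesis implies that she has no regret. Let $\sigma$ be a limit point of $p(n)$. By (a), $\sigma\in P^*$ and $D_\sigma(s)\to0$ along a subsequence. By (1) and (A2),

$$\sup_{n\ge s}D_\sigma(n)\le D_\sigma(s)+C\sum_{k>s}R(k)^+/k^2+\omega(s).$$

Hence $K(\sigma,p(n))\to0$. ∎

### Proof of Theorem 2

Assume $B>0$, as otherwise $R=0$. Fix $s<n$ and condition on the actions up to stage $s$. Each sequence $w=(i_{s+1},\dots,i_n)$ determines one continuation of play in which player 2 follows fictitious play. The probability that this continuation occurs is at most

$$P(w)=\prod_{k=s+1}^np_{i_k}(k-1),$$

and $P$ is a probability distribution on such sequences.

Along the continuation put $b_k=b(N(k))$ and $\phi_k=(p(k)\mathcal B)_{b_k}$. Then

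$$R(k)-R(k-1)=(N(k)\mathcal B)_{b_k}-(N(k)\mathcal B)_{b_{k-1}}.$$

This is non-negative. It is at most $\beta_{i_kb_k}-\beta_{i_kb_{k-1}}$, since $b_{k-1}$ is a best response to $N(k-1)$. Summing,

$$R(n)-R(s)\le M^++M^-+B,$$

where

$$M^+=\sum_{k=s+1}^n(\phi_{k-1}-\beta_{i_kb_{k-1}}),\qquad M^-=\sum_{k=s+1}^n(\beta_{i_kb_k}-\phi_k).$$

Let $\lambda=B\sqrt{(ml+3)\,n\ln n/2}$. Under $P$, $M^+$ is a sum of martingale differences. So $P(M^+\ge\lambda)\le n^{-ml-3}$ by Result H.

To bound $M^-$, let $Z(k)$ be the matrix counting how often each pair of actions has occurred up to stage $k$. It determines $N(k)$, $p(k)$, $b_k$ and $\phi_k$. Fix a possible value $z$ of $Z(n)$, and define a process running backwards from $Z(n)=z$. For $k=n,n-1,\dots,s+1$:

1. Draw $i_k$ from $p(k)$.
2. Obtain $N(k-1)$ by subtracting 1 from component $i_k$ of $N(k)$.
3. Obtain $Z(k-1)$ by subtracting 1 from entry $(i_k,b(N(k-1)))$ of $Z(k)$.

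If a count would become negative, the process stops after the draw.

In this process the terms $\beta_{i_kb_k}-\phi_k$ are martingale differences. So their sum is at least $\lambda$ with probability at most $n^{-ml-3}$. Distinct sequences $w$ with $Z(n)=z$ are retraced by distinct complete runs of the process. The run retracing $w$ has sum $M^-(w)$ and probability

$$\prod_{k=s+1}^np_{i_k}(k)\ge P(w),$$

because playing an action does not lower its probability. Therefore $P(M^-\ge\lambda,\ Z(n)=z)\le n^{-ml-3}$.

There are at most $(n+1)^{ml}$ values of $z$. So the probability that she follows fictitious play at stages $s+1,\dots,n$ and $R(n)-R(s)>2\lambda+B$ is $O(n^{-3})$. This is summable over all pairs $s<n$, and the Borel–Cantelli lemma completes the proof. ∎

### Proof of Lemma 2

By Theorem 1, $p(n)\to p^*$ and $A(n)/n\to v$, so $A_i(n)/n\to vp_i^*$. By Result S,

$$A_i(n)=\sum_{k\le n}p_i(k-1)\alpha_{ij_k}+o(n)=np_i^*(\mathcal A\bar q(n))_i+o(n).$$

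So any limit point $q$ of $\bar q(n)$ has $(\mathcal Aq)_i=v$ for $i\in I$. By (3), $(1-\epsilon)q^*+\epsilon q$ is optimal for small $\epsilon$, and hence $q=q^*$.

The bounded sequence $\alpha_{ij_k}-\alpha_{i_kj_k}$ therefore has limiting average $(\mathcal Aq^*)_i-v$. Lemma 1 and summation by parts give $\ln p_i(n)/\ln n\to((\mathcal Aq^*)_i-v)/v$. ∎

### Preliminaries for Theorems 3–5

Let $T$ be the space of vectors which vanish outside $I$ and whose components sum to zero. Give it the inner product $\langle x,y\rangle=\sum_{i\in I}x_iy_i/p_i^*$.

The map $x\mapsto((x\mathcal A)_j)_{j\in J}$ takes $T$ into the space of vectors in $\mathbb R^J$ orthogonal to $q^*$. It is injective, for otherwise by (3) some $p^*+\epsilon x$ would be a second optimal strategy. Since $|I|=|J|$ it is bijective. As $q^*$ is positive on $J$,

$$\max_{j\in J}\,(x\mathcal A)_j\ge c|x|\qquad(x\in T).\tag{A4}$$

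There is also a unique linear map $\Pi:\mathbb R^m\to T$ with

$$((\Pi y)\mathcal A)_j=(y\mathcal A)_j-y\mathcal Aq^*\qquad(j\in J).\tag{A5}$$

It is the identity on $T$, and $\Pi p^*=0$. Put

$$x(n)=\Pi p(n),\qquad S(n)=\Pi N(n),\qquad u(n)=\sum_{i\notin I}p_i(n).$$

Since $p-p^*$ is within $O(u)$ of $T$, we have $p-p^*=x+O(u)$.

For $p$ near $p^*$ write $\sigma=p-\Pi p$ and define

$$f(p)=\sum_{i\in I}\sigma_i\ln(\sigma_i/p_i).$$

This expression is smooth and homogeneous of degree one. Extend $f$ smoothly to the whole simplex, and then by homogeneity to the positive orthant. Define

$$F(n)=A(n)f(p(n)),\qquad W(n)=F(n)+H(n),\qquad\Phi(n)=v\langle S(n),x(n)\rangle.$$

Thus $F(n)=f(A_1(n),\dots,A_m(n))$ and $W-R=F+G$. The processes $F+G$ and $\Phi$ have bounded increments. Let $M_1$ and $M_2$ be their respective martingale parts. Finally put

$$\theta(n)=H(n)+(S(n)\mathcal A)_{j_{n+1}},\qquad U(n)=\sum_{k\le n}\Big(u(k)^2\ln k+\frac1k\Big).$$

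Suppose from now on that player 2 has no regret. Then $p(n)$ and $\bar p(n)$ tend to $p^*$, and $A(n)/n\to v$. The components of $x$ sum to zero, so a Taylor expansion of $f$ gives

$$F=(1+o(1))\frac{nv}2\langle x,x\rangle,\qquad X=(1+o(1))F+O(nu^2\ln n).\tag{A6}$$

The second statement uses

$$u|x|\le|x|^2/\ln n+u^2\ln n.\tag{A7}$$

By (3), best responses to $N(n)$ eventually lie in $J$. Then $H=\max_{j\in J}(-S\mathcal A)_j$ by (A5). Using (A4), for large $n$,

$$c|S|\le H\le C|S|,\qquad\Phi=o(W),\qquad|\theta|\le CH=o(n).\tag{A8}$$

Moreover, for large $n$, $\theta(n)\ge0$ if $j_{n+1}\in J$, and $\theta(n)=0$ if $j_{n+1}=b(N(n))$.

**Lemma A** *With probability 1, if player 2 has no regret then*

$$W(n)-R(n)=\sum_{1\le k<n}\Big(\frac{(1+o(1))F(k)}k-\psi(k)\Big)+M_1(n)+O(U(n)),\tag{A9}$$

$$\Phi(n)=\sum_{1\le k<n}\frac{3F(k)-(1+o(1))W(k)+\theta(k)}k+M_2(n)+O(U(n)).\tag{A10}$$

*Here $\psi(k)=0$ if $j_{k+1}\in J$, and otherwise $\psi(k)\ge c$ for large $k$.*

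*Proof.* Write $j=j_{n+1}$, $\Delta$ for the increment from $n$ to $n+1$, and $E_n$ for expectation given $\mathcal F_n$. The expected increment of the vector of reinforcements is $z$, where $z_i=p_i\alpha_{ij}$. The second derivatives of $f$ at that vector are $O(1/n)$, so $E_n\Delta F=\nabla f(p)\cdot z+O(1/n)$. Differentiating, and using $\sum_{i\in I}(\Pi z)_i=0$,

$$\nabla f(p)\cdot z=\sum_{i\in I}(z-\Pi z)_i\ln\frac{\sigma_i}{p_i}+\sum_{i\in I}\frac{z_ix_i}{p_i}.\tag{A11}$$

The second sum is $(x\mathcal A)_j$. For the first, write $z=(p\mathcal A)_j\,p+z'$. The components of $z'$ sum to zero, and those outside $I$ are $O(u)$. So $z'-\Pi z'=O(u)$, and $z-\Pi z=(p\mathcal A)_j\,\sigma+O(u)$. Hence

$$E_n\Delta F=(x\mathcal A)_j+(p\mathcal A)_j\frac FA+O\Big(u|x|+\frac1n\Big).$$

Also $E_n\Delta G=p\mathcal Aq^*-(p\mathcal A)_j$.

If $j\in J$, then $E_n\Delta G=-(x\mathcal A)_j$ by (A5), and $(p\mathcal A)_j/A=(1+o(1))/n$. By (A6) and (A7),

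$$E_n\Delta(F+G)=(1+o(1))\frac Fn+O\Big(u^2\ln n+\frac1n\Big).$$

If $j\notin J$, then $E_n\Delta(F+G)=v-(p^*\mathcal A)_j+o(1)\le-c$ by (3). Summing gives (A9).

Next, $E_n\Delta S=x$ and $E_n\Delta p=z'/A+O(1/n^2)$. The vector $z'$ differs by $o(1)$ from $z^*$, where $z_i^*=p_i^*(\alpha_{ij}-(p^*\mathcal A)_j)$. This lies in $T$, and $\langle S,z^*\rangle=(S\mathcal A)_j$. Since $\langle\Delta S,\Delta x\rangle=O(1/n)$,

$$E_n\Delta\Phi=v\langle x,x\rangle+\frac{(S\mathcal A)_j+o(|S|)}n+O\Big(\frac1n\Big)=\frac{2F-H+\theta+o(W)}n+O\Big(\frac1n\Big).$$

As $2F-H=3F-W$, summing gives (A10). ∎

### Proof of Theorem 3

Since $r(n)=o(n)$, player 2 has no regret. By Lemma 2 and Condition R, $U(n)$ and $nu(n)^2\ln n$ are $o(r(n))$. By Result S, so are $M_1(n)$ and $M_2(n)$.

Subtract one third of (A10) from (A9), and use $\Phi=o(W)$:

$$(1+o(1))W(n)=R(n)+\sum_{k<n}\frac{(1+o(1))W(k)}{3k}-\sum_{k<n}\Big(\psi(k)+\frac{\theta(k)}{3k}\Big)+o(r(n)).\tag{A12}$$

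The terms of the last sum are eventually non-negative. If $j_{k+1}\in J$ this is because $\theta(k)\ge0$. Otherwise it is because $\psi(k)\ge c$ and $\theta(k)=o(k)$.

By Karamata's theorem, $\sum_{k<n}r(k)/k\sim r(n)/\rho$. Hence

$$\frac{W(n)}{r(n)}\le1+o(1)+\frac{1+o(1)}{3\rho}\max_{k<n}\frac{W(k)}{r(k)}.$$

Since $3\rho>1$, $W/r$ is bounded. Its lim sup $\Lambda$ then satisfies $\Lambda\le1+\Lambda/(3\rho)$ by (A12), so $\Lambda\le3\rho/(3\rho-1)$. By (A6), $X+H=W+o(r)$, which gives the first inequality.

For the second, $G\le W-R$ eventually, and (A12) gives $\limsup(W-R)/r\le\Lambda/(3\rho)\le1/(3\rho-1)$. ∎

### Proof of Theorem 4

Let $r(n)=n^\rho$ and $\kappa=3\rho/(3\rho-1)$, and fix $j_0\in J$. After each stage $n$ player 2 draws an independent $\zeta_n\in\{0,1\}$, equal to 1 with probability $\delta_n=1/\ln(n+3)$.

She has two modes. After stage $n\ge0$ she adopts mode 1 if $R(n)\ge r(n)$, adopts mode 0 if $R(n)<r(n)/2$, and otherwise keeps her mode. In mode 0 she plays $j_0$. In mode 1 she follows fictitious play, unless $R(n)<r(n)$ and $\zeta_n=1$. In that case she plays an action in $J$ which maximises $(p(n)\mathcal A)_j$.

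*Step 1: her regret is not too large.* She follows fictitious play whenever $R\ge r$. Applying Theorem 2 to the current spell with $R\ge r$ gives $R(n)\le r(n)+O(\sqrt{n\ln n})$. So the proof of Theorem 3 applies, and $\limsup W/r\le\kappa$.

By Lemma 2, $\bar q(n)\to q^*$, so she cannot remain in mode 0 for ever. Eventually she uses only actions in $J$, so $\psi=0$, and (A9) gives

$$W(n)\ge R(n)-o(r(n)).\tag{A13}$$

Put $b_k=b(N(k))$ and $g_k=\max_{j\in J}(p(k)\mathcal A)_j-(p(k)\mathcal A)_{b_k}$. For large $k$, $b_k\in J$ and so $g_k\ge0$. From the definition of regret,

$$R(k+1)-R(k)\ge\alpha_{i_{k+1}j_{k+1}}-\alpha_{i_{k+1}b_k}.\tag{A14}$$

In mode 1, the mean of the right-hand side given $\mathcal F_k$ is $\zeta_kg_k$ if $R(k)<r(k)$, and zero otherwise.

*Step 2: spells below $r$ are short.* Fix $\epsilon>0$ and let $n=\lceil(1+\epsilon)s\rceil$. Suppose that, for arbitrarily large $s$, she is in mode 1 with $R(k)<r(k)$ for all $s\le k\le n$. Sums in this step run over $s\le k<n$.

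On such an interval $\theta(k)\le Cr(k)\zeta_k$, and $\sum\zeta_k=o(n)$. Taking the difference of (A10) at $n$ and at $s$ gives

$$\sum\frac{3F(k)-W(k)}k=o(r(n)).$$

By (A13), $W(k)\ge r(k)/3$ on the interval. Hence $\sum|x(k)|^2\ge cr(n)$ by (A6). As $|x(k)|\le C\sqrt{r(n)/n}$,

$$\sum|x(k)|\ge c\sqrt{n\,r(n)}.\tag{A15}$$

On the other hand, (A14) and Result S give $\sum\zeta_kg_k=O(r(n))$. Since $g_k$ is known before $\zeta_k$ is drawn, Result S also gives $\sum(\zeta_k-\delta_k)g_k=O(L(n))$. So $\sum g_k=O(r(n)\ln n)$. Further, $G=H-R$ is $O(r(n))$ on the interval, so

$$\sum(x(k)\mathcal A)_{j_{k+1}}=G(s)-G(n)+O(L(n))=O(r(n)).$$

By (A4) and (A5), $c|x(k)|\le(x(k)\mathcal A)_{j_{k+1}}+g_k$. Therefore $\sum|x(k)|=O(r(n)\ln n)$. This contradicts (A15), since $\rho<1$.

*Step 3: $R/r\to1$.* By Steps 1 and 2, $R(t)\ge r(t)$ for infinitely many $t$. Take such a $t$, large, and let $\epsilon<1/6$. For $t\le k\le(1+2\epsilon)t$, provided she has been in mode 1 at $t,\dots,k-1$, (A14) and Result S give

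$$R(k)\ge R(t)-O(L(k))\ge(1-3\epsilon)r(k).$$

So she remains in mode 1 throughout this interval. By Step 2 it contains a $t'>t$ with $R(t')\ge r(t')$. By induction she remains in mode 1 for ever, and $\liminf R/r\ge1-3\epsilon$. Since $\epsilon$ is arbitrary, $R/r\to1$.

*Step 4: the constants.* Now $\theta(k)\le Cr(k)\zeta_k$ for all large $k$, so $\sum_{k<n}\theta(k)/k=o(r(n))$. By (A12), the finite number $\Lambda'=\liminf W/r$ satisfies $\Lambda'\ge1+\Lambda'/(3\rho)$. Thus $W/r\to\kappa$.

By (A10), $\sum_{k<n}F(k)/k\sim\frac13\sum_{k<n}W(k)/k$, so $\limsup F/r\ge\kappa/3$. As $X=F+o(r)$, this proves the three displayed statements.

Suppose finally that $|I|=2$, so that $T$ is a line. If $S(n)$ eventually kept one strict sign, $b_n$ would eventually be constant and $\bar q(n)$ would tend to a pure strategy. So $S$, which has bounded increments, is bounded along a subsequence. Along it $H=O(1)$ and $X/r\to\kappa$.

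If $\liminf F/r>0$, then $|x(n)|\ge c\sqrt{r(n)/n}$ for large $n$. Its increments are $O(1/n)$, so $x(n)$ eventually keeps one sign. Since $S(n)=\sum_{k<n}x(k)+O(L(n))$, this gives $|S(n)|\ge c\sqrt{n\,r(n)}$, contradicting $H=O(r)$. So $F/r\to0$ along a subsequence, and along it $G/r=(W-F-R)/r\to\kappa-1=1/(3\rho-1)$. Theorem 3 supplies the matching upper bounds. ∎

### Proof of Theorem 5

Part (b) follows from Theorem 2, Corollary 2 with $\rho=1/2$, and Lemma 2.

If $\gamma>1/4$, Theorem 3 applies with $r(n)=C\sqrt{n\ln n}$, and $u(n)=o(n^{-1/4})$. This gives the upper bound in (a). It also gives (c), since then $n(v-a(n))=G(n)$ and $G\ge-R$.

It remains to prove the lower bound in (a). Here $U(n)=o(\sqrt n)$, and $\psi=\theta=0$ eventually. Since $R\ge0$, (A9) gives

$$W(n)\ge M_1(n)-o(L(n)).\tag{A16}$$

Formula (A11), which holds for any direction $z$, shows that $\nabla f(p^*)=0$. So $\Delta F\to0$, whichever action player 1 takes. If he takes $i\in I$ and she takes $j\in J$, then $\Delta G=v-\alpha_{ij}$. This is not constant over $i\in I$. Indeed, as $|J|\ge2$, the bijection preceding (A4) provides an $x\in T$ with $(x\mathcal A)_j\ne0$. The conditional variances of the increments of $M_1$ are therefore eventually bounded below by a positive constant. By Result S there is a constant $c_0>0$ such that almost surely $M_1(n)\ge2c_0L(n)$ infinitely often.

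Let $\tau$ be the first such time after a given $n_0$. By Kolmogorov's maximal inequality, the probability that $M_1$ falls below $c_0L(\tau)$ between $\tau$ and $2\tau$ is at most $C/\ln\ln n_0$. Letting $n_0\to\infty$ shows that almost surely there are infinitely many $n$ with $M_1(k)\ge c_0L(n)$ for all $n\le k\le2n$. By (A16),

$$\limsup_{n\to\infty}\frac1{L(n)}\sum_{k<n}\frac{W(k)}k>0.\tag{A17}$$

The increments of $\Phi$ are at most $C(|x|+|S|/n+1/n)$, which tends to zero. So $M_2(n)=o(L(n))$ by Result S. The upper bounds already proved give $|\Phi|\le C|S||x|\le n^{1/4+o(1)}$. Hence (A10) and (A17) imply

$$\limsup_{n\to\infty}\frac1{L(n)}\sum_{k<n}\frac{F(k)}k>0,$$

and so $\limsup F(n)/L(n)>0$. Since $F(n)\le Cn|p(n)-p^*|^2$ for large $n$, the lower bound follows. ∎
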